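# WHEN DOES THE $L_\infty$-OPTIMAL BANDWIDTH UNDERSMOOTH A DEBLURRED IMAGE?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confidence intervals in deconvolution are often computed with a bandwidth meant to imitate the minimizer of the sup-norm error. Published simulations disagree on whether this bandwidth makes the bias negligible. We study the minimizer itself, in any dimension, for the sinc kernel, a mildly ill-posed blur, Gaussian noise and a polynomially expanding grid. Let $B(T)$ be the maximal bias at bandwidth $1/T$. The standardized bias can stay bounded in probability only if $\min_{S\le T}B(S)\le\exp(-c(\log T)^{3/2})$ for large $T$. This excludes images that are not infinitely differentiable, and the exponent $3/2$ is sharp. For images with regular decay $\log B(T)\asymp-(\log T)^\kappa$, the critical value of $\kappa$ is $3/2$ if the bias is spread over the region of interest, and $2$ if it is concentrated. For an image with one dominant radial peak, the coverage at the peak tends to zero if $\kappa<2$, and the intervals are valid at every point if $\kappa>2$.

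**Keywords:** inverse problems, confidence intervals, deblurring, bandwidth choice, maxima of Gaussian fields.

**Mathematics Subject Classification:** 62G08, 62G15, 62G20, 60G15.

## 1. INTRODUCTION

An interval centered at a regularized solution of an inverse problem attains its nominal level only if the bias is small relative to the standard error. Undersmoothing ensures this in theory, but it says little about the bandwidth to be used with a given data set. A practical substitute was proposed in [6]. It compares estimators at adjacent bandwidths and aims at the bandwidth that minimizes the $L_\infty$ distance to the true function. It was applied to blurred images by Bissantz and Birke [5], and later in [12].

Biel and Szkutnik [4] reported that the rule often misses its target. They also computed the target itself. For a bimodal test function it gave a coverage of 60–70% instead of 90%, which led them to doubt the claim of [5] that no further undersmoothing is needed. This raises a question that does not depend on any selection algorithm: *for which images would the exact $L_\infty$-optimal bandwidth give valid intervals?*

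We know of no theorem on this question. The closest results concern deterministic bandwidths. Over Hölder classes, the bandwidth that attains the sup-norm rate [13] allows a bias of order $\sqrt{\log n}$ standard errors. Sup-norm estimation over analytic classes was studied in [10], and the balance of bias and variance in supersmooth deconvolution in [8]. The random minimizer of the loss was analysed for the integrated square error in [11], and the fluctuations of the $L_2$ loss of spectral cut-off along the cut-off level are central in [9]. We consider individual images and the random minimizer of the sup-norm loss. Its randomness turns out to affect the answer.

We use the model of [4, 5]. Let $G=\{-n,\dots,n\}^d$, $\delta=1/(na_n)$ and $z_r=\delta r$. One observes

$$Y_r=g(z_r)+\epsilon_r,\qquad r\in G,\qquad g=\Psi*\theta, \tag{1.1}$$

where $\Psi$ is known. Put $\mathcal Ff(\omega)=\int e^{i\langle\omega,x\rangle}f(x)\,dx$ and $Q_T=[-T,T]^d$. With the sinc kernel, as in the simulations of [4], and bandwidth $h=1/T$, the estimator is

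$$\hat\theta_T(z)=\sum_{r\in G}w_r(z,T)Y_r,\qquad w_r(z,T)=\frac{\delta^d}{(2\pi)^d}\int_{Q_T}\frac{e^{-i\langle\omega,z-z_r\rangle}}{\mathcal F\Psi(\omega)}\,d\omega .$$

Let $q$ be the standard normal $(1-\alpha/2)$-quantile and let $\hat\sigma$ be a consistent estimator of the noise level. The asymptotic confidence interval is

$$I(z,T)=\hat\theta_T(z)\pm q\,\hat\sigma\Big(\sum_{r\in G}w_r(z,T)^2\Big)^{1/2}. \tag{1.2}$$

Fix a closed cube $D$ with edges parallel to the axes, and a constant $T_0\ge3$. The $L_\infty$-optimal bandwidth is $1/\widehat T$, where $\widehat T$ is the smallest minimizer of

$$L(T)=\max_{z\in D}|\hat\theta_T(z)-\theta(z)|,\qquad T\in\mathcal T_n=[T_0,1/\delta].$$

In Section 2 we first prove a necessary condition for undersmoothing that requires no regularity in the decay of the bias (Theorem 1). We then find the critical rates of decay for images with regular diffuse or concentrated bias (Theorem 2). Section 3 shows that both critical rates occur, and that the test functions of [4] lie on the valid side. All results assume Gaussian noise and the sinc kernel.

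## 2. MAIN RESULTS

The letters $c,C$ denote positive constants that may change from line to line. "With high probability" means with probability tending to one. We assume throughout:

**(A1)** $\Psi$ is real and integrable, and $|\mathcal F\Psi(\omega)|\asymp(1+\|\omega\|)^{-\beta}$ for some $\beta>0$. The function $1/\mathcal F\Psi$ is $C^1$, with gradient $O((1+\|\omega\|)^{\beta-1})$.

**(A2)** The errors are i.i.d. $N(0,\sigma^2)$ with $\sigma>0$, and $a_n=n^{-\eta}$ with $0<\eta<1$.

**(A3)** $\theta$ is real and continuous, and $\int|\mathcal F\theta(\omega)|(1+\|\omega\|)^s\,d\omega<\infty$ for some $s\ge0$ with $s+\beta>d/2$.

**(A4)** $\sum_{r\in\mathbb Z^d\setminus G}g(z_r)^2=O(n^{-c})$.

Condition (A4) holds for every $\eta$ if $g$ decays faster than all powers. It holds for $\eta=1/2$ if $g(z)=O(\|z\|^{-d-c})$.

Define

$$b_T(z)=-\frac1{(2\pi)^d}\int_{Q_T^c}e^{-i\langle\omega,z\rangle}\mathcal F\theta(\omega)\,d\omega,\qquad B(T)=\max_D|b_T|,$$

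$$v(T)^2=\frac1{(2\pi)^d}\int_{Q_T}|\mathcal F\Psi|^{-2},\qquad \sigma_n=\sigma\delta^{d/2},\qquad \tau(T)=\sigma_nv(T).$$

By (A1),

$$v(T)\asymp T^{\beta+d/2},\qquad Tv'(T)/v(T)\asymp1. \tag{2.1}$$

Lemma 1 below shows that, up to negligible terms, $b_T$ is the bias and $\tau(T)$ is the standard error. The largest standardized bias is therefore $p(T)=B(T)/\tau(T)$. For a nonrandom $T$, the smallest coverage over $D$ is $\Phi(q-p(T))-\Phi(-q-p(T))+o(1)$. We study

$$\Delta_n=p(\widehat T),$$

and say that the optimal bandwidth *undersmooths* if $\Delta_n\to0$ in probability.

We use four standard facts about a centered separable Gaussian process $X$, whose canonical metric has covering numbers $N(t)$; see [1, Chapters 1–2].

- *Dudley:* $\mathbb E\sup X\le C\int_0^\infty\sqrt{\log N(t)}\,dt$, and the paths are continuous if the integral is finite.
- *Borell–TIS:* $\mathbb P(\sup X>\mathbb E\sup X+t)\le\exp(-t^2/(2\sup\operatorname{Var}X))$.
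- *Slepian:* with unit variances, raising the correlations makes the maximum stochastically smaller.
- *Sudakov–Fernique:* raising all mean square increments does not decrease $\mathbb E\sup X$.

### 2.1. THE LOSS AS A PROCESS IN THE BANDWIDTH

Let $W_T(z)$, $T\ge T_0$, be the centered Gaussian field with covariance

$$\mathbb E\,W_T(z)W_S(z')=\frac1{(2\pi)^d}\int_{Q_{\min(T,S)}}e^{-i\langle\omega,z-z'\rangle}|\mathcal F\Psi(\omega)|^{-2}\,d\omega. \tag{2.2}$$

Its law does not depend on $n$, and it has independent increments in $T$. For fixed $z$ it is a Brownian motion run with the clock $v(T)^2$. Put $Z_T=W_T/v(T)$. For $T\le S\le2T$,

$$\mathbb E(Z_T(z)-Z_S(z'))^2\le C\big(S/T-1+T^2\|z-z'\|^2\big),\qquad |\mathbb E Z_T(z)Z_T(z')|\le\frac{C}{T\|z-z'\|}. \tag{2.3}$$

The first bound follows from (2.1) and (2.2). The second follows from (A1) by one integration by parts.

**Lemma 1.** *For each large $n$ there is a copy of $W$ such that*

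$$\sup_{z\in D,\,T\in\mathcal T_n}\frac{|\hat\theta_T(z)-\theta(z)-b_T(z)-\sigma_nW_T(z)|}{\tau(T)}=O_P(n^{-c}).$$

*Moreover, $\sigma^2\sum_{r\in G}w_r^2=\tau(T)^2(1+O(a_n))$, uniformly in $z$ and $T$.*

*Proof.* The weights $w_r$, $r\in\mathbb Z^d$, are the Fourier coefficients on the torus $Q_{\pi/\delta}$ of

$$f(\omega)=e^{-i\langle\omega,z\rangle}1_{Q_T}(\omega)/\mathcal F\Psi(\omega).$$

Extend the errors to an i.i.d. family on $\mathbb Z^d$. By Parseval's identity, $\sigma_n^{-1}\sum_{\mathbb Z^d}w_r\epsilon_r$ has covariance (2.2). We take it as $W$.

For a coordinate vector $e_k$ and $0\le y\le2a_n$, (A1) gives $\|f(\cdot+ye_k)-f\|_2^2\le Cy\,v(T)^2$. If $|x|\ge1/a_n$, the average of $|e^{iyx}-1|^2$ over these $y$ is at least one. Parseval's identity therefore gives

$$\sigma^2\sum_{r\notin G}w_r^2\le Ca_n\tau(T)^2,$$

which proves the second claim. The field $\tau(T)^{-1}\sum_{r\notin G}w_r\epsilon_r$ thus has variance at most $Ca_n$, and its mean square increments are bounded by those of $Z$. Its covering numbers are at most $(n/t)^C$. By Dudley's bound, its supremum is $O_P(\sqrt{a_n\log n})$.

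The sequence $g(z_r)$ is square summable by (A4), and Parseval's identity yields

$$\sum_{r\in\mathbb Z^d}w_rg(z_r)=\frac1{(2\pi)^d}\int_{Q_T}f(\omega)\sum_{l\in\mathbb Z^d}\mathcal Fg(\omega+2\pi l/\delta)\,d\omega .$$

The term $l=0$ equals $\theta(z)+b_T(z)$. By (A3), the other terms contribute at most $CT^\beta\delta^{s+\beta}\le C\delta^{s+\beta-d/2}\tau(T)$. Finally, $\sum_{r\notin G}w_rg(z_r)=O(n^{-c})\tau(T)$ by (A4) and the Cauchy–Schwarz inequality. ∎

The size of the maximum of $Z_T$ is classical, cf. [3], but we need it uniformly in $T$. Put

$$u(T)=\sqrt{2d\log T},\qquad \rho(T)=\frac{\log\log T}{\sqrt{\log T}}.$$

**Lemma 2.**

*(i) Almost surely, for all large $T$, we have $\big|\max_D|Z_T|-u(T)\big|\le C\rho(T)$, and $\max_D|Z_S-Z_T|\le C/\log T$ whenever $|S-T|\le1$.*

*(ii) Let $H\subset D$ have upper box dimension less than $d$, and let $\varepsilon\in(0,1)$. Almost surely, for all large $T$, we have $|Z_T(z)|\le(1-c)u(T)$ at all $z\in D$ with $\operatorname{dist}(z,H)\le T^{-\varepsilon}$.*

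*(iii) Fix $\varepsilon>0$. For large $T$, every set $A\subset D$ of measure at least $\varepsilon$ and every nonrandom function $\varsigma:A\to\{-1,1\}$ satisfy*

$$\mathbb P\big(\sup_A\varsigma Z_T<u(T)-C\rho(T)\big)\le\exp(-c\log^2T).$$

*Proof.* For (iii), choose $m\ge cT^d(\log T)^{-4d}$ points of $A$ at mutual distances at least $(\log T)^4/T$. By (2.3), the values of $\varsigma Z_T$ at these points have correlations at most $\varrho=C(\log T)^{-4}$. By Slepian's inequality, their maximum dominates

$$\sqrt{1-\varrho}\,\max_{1\le i\le m}N_i+\sqrt\varrho\,N_0,$$

where the $N_i$ are independent standard normal variables. For large $C$ we have $m\,\mathbb P(N_1>u(T)-C\rho(T))\ge\log^2T$. Also, $\mathbb P(\sqrt\varrho\,N_0<-1/\log T)\le\exp(-c\log^2T)$. This proves (iii).

Divide $[2^k,2^{k+1}]\times D$ into at most $C2^{kd}k^{4d+4}$ cells, with sides of order $2^kk^{-4}$ in $T$ and $2^{-k}k^{-4}$ in $z$. By (2.3) and the Dudley and Borell–TIS inequalities, the oscillation of $Z$ on a cell exceeds $C/k$ with probability at most $2e^{-k^2}$. Hence, almost surely, all oscillations are at most $C/k$ for large $k$. This gives the second assertion of (i).

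At a cell center, $|Z|$ exceeds $u(2^k)+C\rho(2^k)$ with probability at most $2^{-kd}k^{-4d-6}$, if $C$ is large. The Borel–Cantelli lemma gives the upper bound in (i). The lower bound follows from (iii) at integer $T$ and the bound on oscillations. In (ii) only $2^{k(d-c)}k^C$ cells are involved, and the same union bound applies. ∎

By Lemmas 1 and 2(i), there are random variables $\xi_n=O_P(1)$ such that, for all $T\in\mathcal T_n$,

$$\Big|\frac{L(T)}{\tau(T)}-u(T)\Big|\le p(T)+\xi_n\rho(T),\qquad L(T)\ge B(T)-\tau(T)\big(u(T)+\xi_n\rho(T)\big). \tag{2.4}$$

On a range of $T$ whose lower end tends to infinity, $\xi_n$ may be replaced by a constant, with high probability.

The next lemma is the source of the exponent 2. The noise maximum $M(T)=\max_D|W_T|$ increases on average, but just after any prescribed $T$ it first goes down. The relevant scale, $1/\log T$, is the one that appears for maxima of independent Brownian motions [7].

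**Lemma 3.** *Let $T\to\infty$, and let $T'\ge T$ and $\zeta\ge0$ be nonrandom, with $\log(T'/T)=o(1/\log T)$ and $\zeta=o(v(T)/\sqrt{\log T})$. Then, with high probability,*

$$\min_{T'\le S\le2T}M(S)<\min_{T\le S\le T'}M(S)-\zeta .$$

*Proof.* We first show that

$$\mathbb EM(S)-\mathbb EM(T)\le C(S/T-1)\,v(T)\sqrt{\log T},\qquad T\le S\le2T. \tag{2.5}$$

For $y\in\mathbb R^d$, put $m_+(y)=1$ and $m_-(y)=\min(1,T^2\|y\|^2)$. By (A1),

$$\int_{Q_S\setminus Q_T}\frac{1\pm\cos\langle\omega,y\rangle}{|\mathcal F\Psi|^2}\le C(S/T-1)v(T)^2m_\pm(y),\qquad \int_{Q_T}\frac{1\pm\cos\langle\omega,y\rangle}{|\mathcal F\Psi|^2}\ge c\,v(T)^2m_\pm(y).$$

For the second inequality, rescale to $Q_1$, bound the weight from below by $cT^{2\beta}\|\omega\|^{2\beta}$, and use Taylor's formula for small $Ty$ and the Riemann–Lebesgue lemma for large $Ty$. Thus the mean square increments of $\pm W_S(z)$, indexed by $D\times\{\pm\}$, exceed those of $\pm W_T(z)$ by at most the factor $1+C(S/T-1)$. The Sudakov–Fernique inequality and Dudley's bound $\mathbb EM(T)\le Cv(T)\sqrt{\log T}$ give (2.5).

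Choose $z^*\in D$ and a sign $\varsigma^*$, measurably with respect to $W_T$, so that $\varsigma^*W_T(z^*)=M(T)$. For $S\ge T$ write

$$M(S)=M(T)+X(S)+R(S),\qquad X(S)=\varsigma^*\big(W_S(z^*)-W_T(z^*)\big).$$

By independence of increments, $X$ is a Brownian motion with clock $v(S)^2-v(T)^2$, and $M$ is a submartingale. Since $M(S)\ge\varsigma^*W_S(z^*)$, the process $R$ is a nonnegative submartingale. Its mean is bounded by (2.5).

Put $\ell=v(T)/\sqrt{\log T}$, fix $t\in(0,1)$, and let $J=[T,T(1+t/\log T)]$. At the right end of $J$, the variance of $X$ is of order $t\ell^2$, and $\mathbb ER\le Ct\ell$. The reflection principle and Doob's inequality give

$$\mathbb P\big(\min_JX>-2t^{3/4}\ell\big)\le Ct^{1/4},\qquad \mathbb P\big(\max_JR\ge t^{3/4}\ell\big)\le Ct^{1/4}.$$

Hence $\min_JM\le M(T)-t^{3/4}\ell$ with probability at least $1-Ct^{1/4}$. On the other hand,

$$\min_{[T,T']}M\ge M(T)+\min_{[T,T']}X=M(T)-o_P(\ell).$$

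Let first $T\to\infty$ and then $t\to0$. ∎

### 2.2. A NECESSARY CONDITION FOR UNDERSMOOTHING

Put $\underline B(T)=\min_{T_0\le S\le T}B(S)$.

**Theorem 1.** *Assume (A1)–(A4). Then at least one of the following holds:*

*(i) $\Delta_n\to\infty$ in probability along a subsequence;*

*(ii) for some $c>0$ and all large $T$, $\ \underline B(T)\le\exp(-c(\log T)^{3/2})$.*

*In case (ii), $\theta$ is infinitely differentiable on $D$.*

*Proof.* Suppose that (i) fails. Then $\liminf_n\mathbb P(\Delta_n\le K)>0$ for some $K$. After enlarging $K$, the event

$$\{\Delta_n\le K,\ \xi_n\sup_T\rho(T)\le K\}$$

has positive probability for all large $n$. For $n=2^k$, let $S_k$ be the value of $\widehat T$ at one outcome in this event. Then

$$B(S_k)\le K\sigma_{2^k}v(S_k)\le2^dK\sigma_{2^{k+1}}v(S_k). \tag{2.6}$$

The value $S_k$ is admissible for $n=2^{k+1}$. At the outcome chosen for this $n$, we therefore have $L(S_{k+1})\le L(S_k)$. By (2.4) and (2.6),

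$$v(S_{k+1})\big(u(S_{k+1})-2K\big)\le v(S_k)\big(u(S_k)+C\big).$$

If $u(S_k)<4K$, this bounds $S_{k+1}$ by a constant. Otherwise, (2.1) gives $\log S_{k+1}\le\log S_k+C/\sqrt{\log S_k}$. In both cases

$$(\log S_{k+1})^{3/2}\le(\log S_k)^{3/2}+C,$$

and so $\log S_k\le Ck^{2/3}$. Since $\sigma_{2^k}$ decreases geometrically, (2.6) gives $B(S_k)\le e^{-ck}$ for large $k$. Taking the largest $k$ with $Ck^{2/3}\le\log T$ proves (ii).

Now assume (ii). Choose $t_k\le2^k$ with $B(t_k)=\underline B(2^k)$, and put $f_k=b_{t_{k+1}}-b_{t_k}$. The spectrum of $f_k$ lies in $Q_{2^{k+1}}$, so $\|f_k\|_{C^{2j}(D)}\le C_j2^{2jk}$. The norms $\|f_k\|_{C(D)}$ decrease faster than any geometric sequence. The interpolation inequality

$$\|f\|_{C^j(D)}^2\le C_j\|f\|_{C(D)}\|f\|_{C^{2j}(D)}$$

shows that $\sum f_k$ converges in every $C^j(D)$. On $D$, this sum differs from $\theta$ by a band-limited function. ∎

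### 2.3. CRITICAL EXPONENTS FOR REGULAR IMAGES

Call $\theta$ *regular* if $B(T)\asymp e^{-\phi(T)}$ on $[T_0,\infty)$, where $\phi$ is $C^1$ and $\nu(T)=T\phi'(T)$ satisfies

$$\nu(T)\asymp(\log T)^{\kappa-1}\ \text{ for some }\kappa\ge1,\qquad\text{or}\qquad\nu(T)\asymp T^\gamma\ \text{ for some }\gamma>0 .$$

We call $\kappa$ the *index*, and put $\kappa=\infty$ in the second case. Index 1 corresponds to polynomial decay of the bias. Index $\infty$ corresponds to $\log B(T)\asymp-T^\gamma$.

We distinguish two spatial patterns of the bias of a regular image.

- It is *diffuse* if $\int_D|b_T|\ge cB(T)$ and $|\mathcal F\theta(\omega)|\le CT^Ce^{-\phi(T)}$, for all large $T$ and $\|\omega\|_\infty=T$.
- It is *concentrated* if there are $\varepsilon\in(0,1)$ and a set $H\subset D$ of upper box dimension less than $d$ such that $|b_T(z)|\le CT^{-\varepsilon}B(T)$ whenever $z\in D$ and $\operatorname{dist}(z,H)>T^{-\varepsilon}$.

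**Theorem 2.** *Assume (A1)–(A4), and let $\theta$ be regular with index $\kappa$.*

*(a) If $\kappa<3/2$, then $\Delta_n\to\infty$ in probability. If $\kappa=3/2$, then $\Delta_n\ge c$ with high probability.*

*(b) If the bias is diffuse and $\kappa>3/2$, then $\Delta_n\to0$ in probability.*

*(c) If the bias is concentrated and $\kappa<2$, then $\Delta_n\to\infty$ in probability, and $\Delta_n\ge c\,(\log\widehat T)^{1/2}$ with high probability.*

*(d) If the bias is concentrated and $\kappa>2$, then $\Delta_n\to0$ in probability.*

*In cases (b) and (d),*

$$\sup_{z\in D}\big|\mathbb P(\theta(z)\in I(z,\widehat T))-(1-\alpha)\big|\to0 .$$

*If $\Delta_n\to\infty$ in probability, the coverage tends to zero at every $z\in D$ with $\liminf_T|b_T(z)|/B(T)>0$.*

*Proof.* All inequalities between random quantities below hold with high probability.

*Location of $\widehat T$.* The function $\bar p(T)=e^{-\phi(T)}/\tau(T)$ is continuous and strictly decreasing, and $p\asymp\bar p$. Define $T_*$ by $\bar p(T_*)=u(T_*)$. Let $u,\rho,\nu_*,\tau_*$ denote the values of $u,\rho,\nu,\tau$ at $T_*$. Then $T_*\to\infty$ and $\tau_*\to0$. Hence $\delta T_*\to0$, by (2.1).

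By (2.4), $L(T_*)\le C\tau_*u$. Let $K$ be a large constant, and recall that $\nu\ge c$.

- For $T\le T_*/K$ we have $B(T)\ge cK^c\tau_*u$, so $L(T)\ge(cK^c-2)\tau_*u$.
- For $T\ge KT_*$ we have $p(T)\le u/4$, so $L(T)\ge\tau(T)u/2\ge cK^c\tau_*u$.

Thus $\widehat T\in[T_*/K,KT_*]$. On the larger interval $J=[T_*/(2K),2KT_*]$,

$$\nu(T)\asymp\nu_*,\qquad\big|L(T)/\tau(T)-u\big|\le p(T)+C\rho . \tag{2.7}$$

If $\kappa>1$, then $\nu_*\to\infty$. Fix $t>0$. For $T\le e^{-t}T_*$, the ratio $L(T)/(\tau_*u)$ tends to infinity uniformly. For $T\in J$ with $T\ge e^tT_*$, we have $L(T)=(1+o(1))\tau(T)u$. By (2.1), $\widehat T$ cannot exceed $e^{2t}T_*$. Consequently,

$$\widehat T/T_*\to1\quad\text{in probability, if }\kappa>1. \tag{2.8}$$

*Proof of (a).* Put $S=\widehat Te^{-c_0/\nu_*}$, with $c_0>0$ so small that $S\ge\widehat T/2$. Then

$$p(S)\le C\Delta_n,\qquad\tau(S)\le(1-c/\nu_*)\tau(\widehat T). \tag{2.9}$$

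The inequality $L(\widehat T)\le L(S)$ and (2.7) give

$$u-\Delta_n-C\rho\le(1-c/\nu_*)(u+C\Delta_n+C\rho).$$

Hence $\Delta_n\ge cu/\nu_*-C\rho$. Since $u/\nu_*\asymp(\log T_*)^{3/2-\kappa}$ and $\rho\to0$, (a) follows.

*Proof of (b).* We claim that, for some $c_1>0$,

$$L(T)/\tau(T)\ge u+c_1p(T)-o(1)\qquad\text{uniformly on }J. \tag{2.10}$$

Because the bias is diffuse, the set $A_T=\{z\in D:|b_T(z)|\ge cB(T)\}$ has measure at least $c$. Apply Lemma 2(iii) with $A=A_T$ and $\varsigma=\operatorname{sign}b_T$ at all points of a grid in $J$ of mesh $T_*^{-C_1}$. A union bound gives (2.10) on the grid.

If $T_1$ is a grid point and $0\le T-T_1\le T_*^{-C_1}$, then

$$\max_D|b_T-b_{T_1}|\le\int_{Q_T\setminus Q_{T_1}}|\mathcal F\theta|=o(B(T_1)),$$

provided that $C_1$ is large. Also $\max_D|Z_T-Z_{T_1}|=o(1)$, by Lemma 2(i). This proves (2.10), after decreasing $c_1$.

Put $S=\widehat Te^{K_1/\nu_*}$, with $K_1$ so large that $B(S)\le c_1B(\widehat T)/2$. Since $\kappa>3/2$, we have $u/\nu_*\to0$, and so $\tau(S)/\tau(\widehat T)=1+o(1/u)$. By (2.7) and (2.10),

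$$u+c_1\Delta_n-o(1)\le\frac{L(\widehat T)}{\tau(\widehat T)}\le\frac{L(S)}{\tau(\widehat T)}\le u+\frac{c_1}2\Delta_n+o(1).$$

This proves (b).

*Proof of (c).* By Lemma 2(i) and (ii), for every $T\in J$ the maximum of $|W_T|$ is attained at distance more than $T^{-\varepsilon}$ from $H$. Evaluating the error at that point gives

$$L(T)\ge\sigma_nM(T)-o(\tau_*/u)\qquad\text{if }p(T)\le u^3. \tag{2.11}$$

If $p(T)\le c_2u$ with $c_2$ small, then the error near $H$ is at most $(1-c)u\tau(T)$, by Lemma 2(ii). Away from $H$ the bias is $o(\tau_*/u)$. Therefore

$$\big|L(T)/\tau(T)-u\big|\le C\rho\qquad\text{if }p(T)\le c_2u. \tag{2.12}$$

Suppose that $\Delta_n\le c_3u$, with $c_3$ small. Then (2.12) applies both to $\widehat T$ and to the point $S$ in (2.9). It gives $u-C\rho\le(1-c/\nu_*)(u+C\rho)$, that is,

$$(\log T_*)^{2-\kappa}\le C\log\log T_* .$$

For $\kappa<2$ this is false when $n$ is large. Hence $\Delta_n>c_3u$.

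*Proof of (d).* Define $T_-<T_+$ by $\bar p(T_\mp)=u^{\pm2}$. Since $\kappa>2$,

$$\log(T_+/T_-)\le C(\log u)/\nu_*=o(1/\log T_*).$$

For $T\in J$ with $T<T_-$, (2.4) gives $L(T)\ge c\tau_*u^2>L(T_*)$. On $[T_-,T_+]$ the lower bound (2.11) applies. On $[T_+,2T_-]$ we have $p(T)\le Cu^{-2}$, so

$$L(T)\le\sigma_nM(T)+o(\tau_*/u).$$

Lemma 3, applied with $T=T_-$ and $T'=T_+$, shows that the minimum of $L$ over $[T_+,2T_-]$ is smaller than its minimum over $[T_-,T_+]$. Hence $\widehat T>T_+$ and $\Delta_n\le Cu^{-2}$.

*Coverage.* By Lemma 1, the half-length of $I(z,\widehat T)$ is $(q+o_P(1))\tau(\widehat T)$, and

$$\frac{\hat\theta_{\widehat T}(z)-\theta(z)}{\tau(\widehat T)}=Z_{\widehat T}(z)+\frac{b_{\widehat T}(z)}{\tau(\widehat T)}+o_P(1).$$

The process $T\mapsto W_T(z)$ is a time-changed Brownian motion whose law does not depend on $z$. In cases (b) and (d), (2.8) therefore gives $Z_{\widehat T}(z)=Z_{T_*}(z)+o_P(1)$, with probability bounds uniform in $z$. Since $Z_{T_*}(z)$ is standard normal, the coverage tends to $1-\alpha$ uniformly. In all cases $\sup_{T\in J}|Z_T(z)|=O_P(1)$, which proves the last assertion. ∎

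The location of $\widehat T$ also shows when a constant correction factor helps a rule that imitates the optimal bandwidth.

**Corollary.** *Under the assumptions of Theorem 2, let $\widetilde T\in\mathcal T_n$ be any data-dependent choice.*

*(i) If $\kappa=1$ and $\log(\widetilde T/\widehat T)=O_P(1)$, then $p(\widetilde T)\to\infty$ in probability.*

*(ii) If $\kappa>1$ and $\widetilde T/\widehat T\to\lambda\in(1,\infty)$ in probability, then the coverage of $I(z,\widetilde T)$ tends to $1-\alpha$, uniformly in $z\in D$.*

*Proof.* If $\kappa=1$, then $p(T)\asymp u$ whenever $T\asymp T_*$, which gives (i). In case (ii), (2.8) gives $\widetilde T/T_*\to\lambda$. Hence $p(\widetilde T)\le Cue^{-c\nu_*}\to0$ with high probability, and the coverage argument applies with $\lambda T_*$ in place of $T_*$. ∎

**Remark.** The coverage statements of Theorem 2 also hold for the residual bootstrap interval based on the quantiles of $\hat\theta^*-\mathbb E_*\hat\theta^*$, with any pilot bandwidth $1/S\ge1/\widehat T$.

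Indeed, the fitted values are $P_SY$, where $P_S$ is the compression to $G$ of the lattice Fourier projection onto $Q_S$. For $S\le KT_*$ we have $0\le P_S\le P_{KT_*}\le I$, and $\operatorname{tr}P_{KT_*}=o(|G|)$. Thus

$$\|P_S\epsilon\|^2\le\epsilon^\top P_{KT_*}\epsilon=o_P(|G|),\qquad\|(I-P_S)g\|^2\le\sum_{r\in G}g(z_r)^2=o(|G|).$$

The empirical law of the centered residuals therefore converges to $N(0,\sigma^2)$ in the quadratic Wasserstein distance. Coupling the bootstrap errors coordinatewise, as in [2], shows that the endpoints agree with those of (1.2) up to $o_P(\tau_*)$. The interval of [4] differs from this one by the boundary shift $\sum_{r\notin G}w_r\hat g(z_r)$, where $\hat g$ is the pilot fit. We do not analyse that shift.

## 3. EXAMPLES

### 3.1. IMAGES WITH A DOMINANT RADIAL PEAK

Suppose that, as $\|\omega\|\to\infty$,

$$\mathcal F\theta(\omega)=Ae^{i\langle\omega,z_0\rangle}f(\|\omega\|)\big(1+O(\|\omega\|^{-c})\big), \tag{3.1}$$

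where $A\ne0$ is real, $z_0$ is an interior point of $D$, and $f>0$ is $C^1$. Assume that $\nu_f(r)=-rf'(r)/f(r)$ is of order $(\log r)^{\kappa-1}$ with $\kappa\ge1$, or of order $r^\gamma$ with $\gamma>0$, in which case we put $\kappa=\infty$. If $\kappa=1$, assume also that $\liminf\nu_f>d$.

**Proposition.** *Assume (A1)–(A4) and (3.1), and let $T_0$ be sufficiently large.*

*(i) If $\kappa<2$, then $\mathbb P(\theta(z_0)\in I(z_0,\widehat T))\to0$.*

*(ii) If $2<\kappa\le\infty$, then $\mathbb P(\theta(z)\in I(z,\widehat T))\to1-\alpha$, uniformly in $z\in D$.*

*Proof.* Take $z_0=0$ and $A=1$, and put $F(T)=\int_{Q_T^c}f(\|\omega\|)\,d\omega$. The remainder in (3.1) changes $b_T$ by $O(T^{-c}F(T))$, which affects none of the conditions checked below. Omitting it, we have $B(T)=|b_T(0)|=(2\pi)^{-d}F(T)$.

Write $\nu=\nu_f(T)$, $\ell_1=T/\nu$ and $\ell_2=T/\sqrt\nu$. For $r\ge T$,

$$f(r)\le f(T)(r/T)^{-\max(d+c,\,c\nu)},$$

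and $f(r)\ge cf(T)$ if $r\le T(1+C/\nu)$. Substitute $\omega=(T+\ell_1t,\ell_2y)$ with $t\ge0$ and $y\in\mathbb R^{d-1}$. Then $\|\omega\|^2/T^2\ge1+(2t+\|y\|^2)/\nu$. If $\kappa>1$, it follows that

$$f(\|\omega\|)\le C_mf(T)(1+t+\|y\|^2)^{-m}\qquad\text{for every }m\text{ and large }T. \tag{3.2}$$

Using (3.2), or the scaling $\omega\mapsto T\omega$ if $\kappa=1$, we obtain

$$F(T)\asymp f(T)\ell_1\ell_2^{d-1},\qquad-F'(T)\asymp f(T)\ell_2^{d-1}.$$

Thus $\theta$ is regular with index $\kappa$ and $\phi=-\log F$.

Let $\ell=\ell_1$ if $d=1$, and $\ell=\ell_2$ if $d\ge2$. Either $\ell\ge T^c$ for large $T$, or $\ell$ is bounded. The second case occurs only for $\kappa=\infty$.

Suppose that $\ell\ge T^c$. Split $Q_T^c$ into the $d$ product sets $\{|\omega_k|>T,\ |\omega_i|\le T\text{ for }i<k\}$. On the $k$th set, apply the second mean value theorem in a variable $\omega_l$ with $l\ne k$, or in the only variable if $d=1$. The remaining integral is $O(F(T)/\ell)$, by the same substitution. Hence

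$$|b_T(z)|\le\frac{CB(T)}{\ell\,\min_l|z_l|},$$

and the bias is concentrated near the coordinate hyperplanes.

Suppose that $\ell$ is bounded. By (3.2), nine tenths of the mass $F(T)$ lie within a bounded distance of the points $\pm Te_k$. Let $\|z\|\le c$, and let every $Tz_k$ be within $c$ of $2\pi\mathbb Z$. Then $\cos\langle\omega,z\rangle\ge1/2$ on that part of the spectrum, so $|b_T(z)|\ge B(T)/3$. These $z$ form a set whose measure is bounded away from zero. Also, $f(\|\omega\|)\le f(T)\le CT^CF(T)$ when $\|\omega\|_\infty=T$. Hence the bias is diffuse.

Theorem 2 now gives both assertions. ∎

For example, $f(r)=\exp(-(\log(e+r^2))^\kappa)$ defines a Schwartz image for every $\kappa>1$. With a rapidly decaying $\Psi$ satisfying (A1), the limiting coverage at its peak is zero for $\kappa<2$ and nominal for $\kappa>2$. Infinite differentiability is therefore not enough.

### 3.2. SHARPNESS OF THE EXPONENT 3/2

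Let $\chi\ne0$ be a real Schwartz function with spectrum in $Q_1$. For $\kappa>1$ put

$$\theta(z)=\chi(z)\sum_{k\ge1}e^{-k}\cos(t_kz_1),\qquad t_k=\exp(k^{1/\kappa}).$$

Conditions (A3) and (A4) hold if $\Psi$ decays faster than all powers, and $t_{k+1}-t_k\to\infty$.

Let $t_j+1\le T<t_{j+1}+1$, with $j$ large. Only terms with $k>j$ contribute to $b_T$, so $B(T)\le Ce^{-j}$. Choose a smooth function $\psi$ supported in $D$ with $\int\psi\chi\ne0$, and integrate $b_T$ against $\psi(z)\cos(t_{j+2}z_1)$. The term $k=j+2$ contributes $-(\frac12+o(1))e^{-j-2}\int\psi\chi$. The other terms contribute $o(e^{-j})$, because the distance of their spectra from $\pm t_{j+2}e_1$ tends to infinity. Hence

$$\int_D|b_T|\asymp B(T)\asymp e^{-j}\asymp\exp(-(\log T)^\kappa).$$

Moreover, $|\mathcal F\theta(\omega)|\le Ce^{-j}$ when $\|\omega\|_\infty=T$. For large $T_0$, the image is thus regular with index $\kappa$, and its bias is diffuse.

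By Theorem 2, the optimal bandwidth undersmooths this image if and only if $\kappa>3/2$. The exponent in Theorem 1 therefore cannot be increased. For $3/2<\kappa<2$, this image and a radial peak of the same index behave in opposite ways, so the index alone does not decide validity.

### 3.3. THE PUBLISHED SIMULATIONS

The simulations in [4] use $d=1$ and the Laplace kernel, for which $\mathcal F\Psi(\omega)=9/(9+\omega^2)$. The test functions are a Gaussian peak and a sum of two Gaussian peaks of different widths. Both satisfy (3.1) with $\gamma=2$, because the narrower peak dominates at high frequencies. Any $T_0\ge3$ is allowed, since $B(T)>0$ for all $T$ by analyticity.

For these two functions, the intervals (1.2) at the optimal bandwidth are therefore asymptotically valid under (A2), in agreement with [5]. The low coverage found in [4] at $n=100$ does not persist in this limit. The doubt expressed there is nevertheless justified for other images: by Theorem 1, the optimal bandwidth fails to undersmooth every image that satisfies (A3) and (A4) and is not infinitely differentiable on $D$.

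The boundary case $\kappa=2$ with concentrated bias remains open. Theorem 2(d) relies on the independent increments of $W$ and on minimizing the realized loss. We make no claim for smoother kernels or for the minimizer of the expected loss.
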